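\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{\LARGE\bf Jittered Zeroth-Order Katyusha: Accelerated Composite Convex Optimization up to the Noise Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error floor of accelerated zeroth-order methods for $L$-smooth, $\mu$-strongly convex composite problems in $\R^d$, with $\kappa=L/\mu$. The ZO-L-Katyusha method of Zhang and Tang uses $O(d\sqrt\kappa\ln(1/\epsilon))$ function values, and its guarantee stops at a floor of order $d\kappa L\beta^2$ for smoothing radius $\beta$. This corresponds to requiring values accurate to $\epsilon/(d\kappa)$. We propose \emph{ZO-J-Katyusha}, which takes finite differences around randomly jittered points. It has the same rate and the dimension-free floor $O(\sqrt\kappa L\beta^2)$. If the values are corrupted by an arbitrary fixed function bounded by $\delta$, it finds an $\epsilon$-solution whenever $\delta\le c\epsilon/\sqrt{d\kappa}$, using $O(d\sqrt\kappa\ln(1/\epsilon))+\tilde O(d\kappa^{2/3})$ queries. For $\kappa\le d$, no method with polynomially many queries tolerates more noise, up to a logarithmic factor. A variance bound would give $d\kappa$ for the additive term. We obtain the smaller exponent by showing that the sampling error of a smoothed gradient is small in the geometry of the objective itself.
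\end{abstract}

\section{Introduction}

Zeroth-order methods minimize a function using only its values. These values usually come from a simulation, a numerical solver or a measurement, so they are expensive and have limited accuracy. A guarantee for such a method should therefore say both how many values are needed and how accurate they must be.

The first question is well understood. Nesterov and Spokoiny~\cite{NS17} solved unconstrained smooth and strongly convex problems with $O(d\sqrt\kappa\ln(1/\epsilon))$ queries. Zhang and Tang~\cite{ZT24} extended this bound to composite problems. Their method, ZO-L-Katyusha, builds on~\cite{AZ18,KHR20} and makes $O(1)$ queries per iteration on average. The same rate was obtained with exact partial derivatives in~\cite{HKR20}, and finite sums were treated recently in~\cite{ZIVR,AIVR}. Wu et al.~\cite{Wu26} showed that $\Omega(d\sqrt\kappa)$ values are necessary in high dimension for deterministic methods with bounded queries.

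On the second question, the known methods fall into two groups. Finite-difference methods converge linearly, but need the evaluation error $\delta$ to be of order $\epsilon/(d\kappa)$; see~\cite{BCCS22} for the underlying gradient error bounds. The floors proved in~\cite{ZT24,AIVR} likewise grow polynomially with $d$. Methods in the second group tolerate more noise and make many more queries. Simulated annealing tolerates $\delta\asymp\epsilon/d$ with $\tilde O(d^{4.5})$ queries~\cite{BLNR15}. For Lipschitz functions, Risteski and Li~\cite{RL16}, following~\cite{SV15}, determined the limit for polynomial methods up to logarithms. For smooth and strongly convex functions, randomized smoothing as in~\cite{RL16,G22} leads to the level $\epsilon/\sqrt{d\kappa}$, and limits on the admissible noise for this class are discussed in~\cite{PLG23}. The query bounds of these smoothing methods are polynomial in $1/\epsilon$ when the gradient does not vanish at the solution, which is the usual situation in composite problems. Admissible noise for highly smooth functions with stochastic observations is studied in~\cite{L26}.

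We know of no earlier method that has the accelerated linear rate of the first group and the noise tolerance of the second.

\subsection{Our Contributions}

We improve the error floor in the main theorem of~\cite{ZT24}, under the same assumptions on the objective and with a weaker oracle.
\begin{itemize}
\item We propose \emph{ZO-J-Katyusha}, which makes six queries per iteration on average. At the rate of~\cite{ZT24}, its floor is $O(\sqrt\kappa L\beta^2)$, smaller by a factor of order $d\sqrt\kappa$. At this rate it tolerates $\delta\asymp\epsilon/(\sqrt d\,\kappa^{3/4})$.
\item With $\tilde O(d\kappa^{2/3})$ further queries, a number that does not depend on $\epsilon$, it tolerates $\delta\asymp\epsilon/\sqrt{d\kappa}$. The main new ingredient is Lemma~\ref{lem:key}, which controls the sampling error of a smoothed gradient through a Bregman divergence of the objective.
\item We give a short proof that this level is optimal for $\kappa\le d$, up to a logarithmic factor. We do not claim the level itself as new. Our contribution is the number of queries with which it is reached.
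\end{itemize}

\subsection{Notations}

The norm $\|\cdot\|$ is Euclidean, $\mathcal U(\mathbb S_d)$ is the uniform law on the unit sphere of $\R^d$, and $\mathbf 1$ is the all-ones vector. We write $Q^*$ for the convex conjugate of $Q$, $A^\dagger$ for the pseudoinverse of $A$, and $W_2$ for the quadratic Wasserstein distance between the laws of two random vectors. The letters $c$ and $C$ denote positive universal constants, and $\tilde O$ hides powers of $\ln(2\kappa)$.

\section{Problem Formulation}

For $d\ge2$, we consider
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ F(x)\coloneqq f(x)+\psi(x).
\end{equation}
The algorithm has access to the following information.
\begin{itemize}
\item A query at $x\in\R^d$ returns $\tilde f(x)$, where $\tilde f$ is a fixed Borel function with $|\tilde f-f|\le\delta$ everywhere. The error may be discontinuous and chosen by an adversary who knows the algorithm, but it does not change during the run. This is the model of~\cite{SV15,RL16}. The case $\delta=0$ is the model of~\cite{ZT24}.
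\item The map $\prox_{\gamma\psi}(x)=\argmin_y\{\frac12\|y-x\|^2+\gamma\psi(y)\}$ is available for every $\gamma>0$.
\end{itemize}

\begin{assumption}\label{ass:main}
The function $f$ has an $L$-Lipschitz gradient on $\R^d$, and $\psi$ is proper and lower semicontinuous. They are convex with strong convexity moduli $\mu_f\ge0$ and $\mu_\psi\ge0$, and $\mu\coloneqq\mu_f+\mu_\psi>0$.
\end{assumption}

We subtract $\frac{\mu_f}{2}\|x\|^2$ from $f$ and $\tilde f$ and add it to $\psi$. Each new oracle costs one call of the old one, so from now on $f$ is convex and $L$-smooth and $\psi$ is $\mu$-strongly convex. Increasing $L$ if necessary, we assume $\kappa=L/\mu\ge1$. We write $F^\star$ for the optimal value and $\Delta_0=F(w^0)-F^\star$ for the gap at the starting point.

\subsection{Gaps in the Error Floor}\label{sec:gaps}

Take Theorem~1 of~\cite{ZT24} with one direction per iteration, refresh probability $1/d$ and the momentum parameter recommended there. It bounds the expected gap by a term that decays at the rate $1-\Theta(1/(d\sqrt\kappa))$, plus a floor of order
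\begin{equation}\label{eq:oldfloor}
d\kappa L\beta^2.
\end{equation}
Section~\ref{sec:example} shows that this floor is attained. Evaluation errors add up to $2\delta/\beta$ to each coordinate difference, which contributes a further term of order $d\delta^2/(\mu\beta^2)$. The best choice of $\beta$ then leaves $d\kappa\delta$.

One can instead minimize an average of $f$ over displacements of length $\beta$. Averaging changes $f$ by at most $L\beta^2/2$, and the noise changes the gradient of the average by at most $\sqrt d\,\delta/\beta$. This suggests the floor $L\beta^2+d\delta^2/(\mu\beta^2)$, whose minimum over $\beta$ is $2\sqrt{d\kappa}\,\delta$.

The difficulty is that this minimum requires $L\beta^2\asymp\epsilon$. A gradient taken at a displaced point has mean square error up to $L^2\beta^2$. After $N$ such gradients, the usual analysis of stochastic methods leaves the error $L^2\beta^2/(\mu N)$. It thus asks for $N\asymp\kappa$ gradients, or $d\kappa$ queries, and acceleration brings nothing in this last phase. Viewing the displaced gradient as an inexact oracle in the sense of~\cite{DGN14} gives the same count.

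This analysis allows the whole error to lie in directions of curvature $\mu$. However, a random displacement changes the gradient only in directions in which the function is curved, and an error in such a direction does little harm. Our algorithm is designed so that this observation can be proved without any continuity of the Hessian.

\section{Our Algorithm}

The method is given in Algorithm~\ref{alg}. It uses two radii. A \emph{jitter} is a vector $\zeta\sim\mathcal N(0,\frac{\beta^2}{d}I_d)$. Differences are taken at a radius $\rho$:
\[
\hat\partial_u(x)\coloneqq\frac{\tilde f(x+\rho u)-\tilde f(x-\rho u)}{2\rho}.
\]
All random draws are independent. We call one pass through the outer loop a \emph{stage}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInput{KwParam}{Parameters}
\SetKwInput{KwInit}{Initialization}
\KwParam{Integer batch size $1\le n\le\kappa$; radii $\beta,\rho>0$}
\KwInit{$\theta=\frac1{20}\sqrt{n/\kappa}$, $K=dn$, $w^0=z^0\in\dom\psi$}
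\For{$k=0,1,2,\ldots$}{
For $i=1,\ldots,n$, draw a jitter $\zeta_i$ and a Haar-random orthonormal basis $u_{i1},\ldots,u_{id}$\;
$h=\frac1n\sum_{i=1}^n\sum_{l=1}^d\hat\partial_{u_{il}}(w^k+\zeta_i)\,u_{il}$\;
$v_0=z^k$\;
\For{$j=0,1,2,\ldots$}{
$x_j=(1-\theta)w^k+\theta v_j$\;
Draw a jitter $\zeta$ and $u\sim\mathcal U(\mathbb S_d)$\;
$g_j=h+d\big(\hat\partial_u(x_j+\zeta)-\hat\partial_u(w^k+\zeta)\big)u$\;
$\displaystyle v_{j+1}=\prox_{\frac{\theta}{\mu(K+1)}\psi}\Big(\frac{Kv_j+z^k-\theta g_j/\mu}{K+1}\Big)$\;
With probability $1/K$, set $z^{k+1}=v_{j+1}$ and leave the inner loop\;
}
$w^{k+1}=(1-\theta)w^k+\theta z^{k+1}$\;
}
\caption{ZO-J-Katyusha}\label{alg}
\end{algorithm}

As in~\cite{ZT24}, a gradient estimate at a reference point $w^k$ is refreshed at random times and corrected along random directions. There are three differences.
\begin{itemize}
\item Differences are taken around jittered points. The large radius $\beta$ suppresses the bias caused by noise, and the small radius $\rho$ keeps the differences close to directional derivatives. Smoothing at two scales was used by Duchi et al.~\cite{DJWW15} for nonsmooth functions.
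\item The reference estimate $h$ averages $n$ jitters, and each correction uses the same jitter at $x_j$ and at $w^k$. The error of $h$ is therefore frozen during a stage, where it acts as a linear perturbation of the objective. Sampled reference gradients appear in~\cite{FGKS15}, and with geometric stage lengths in~\cite{LJ17}.
\item The coupling of $w^k$ and $v_j$ is that of~\cite{ZSC18}. We add a pull towards $z^k$, as in gradient sliding~\cite{Lan16}, which limits how far the frozen error can move the iterates.
\end{itemize}
A stage has $K=dn$ inner iterations on average, and so makes $2dn+4K=6dn$ queries on average.

\section{Convergence Analysis}

We state the guarantee for general parameters first and then specialize it. The proof is in Section~\ref{sec:outline}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold, and put $A_n=1+\sqrt\kappa\,n^{-3/2}\ln(2n)$. For every $k\ge0$, Algorithm~\ref{alg} satisfies
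\[
\E[F(w^k)-F^\star]\le4\Big(1-\frac1{100}\sqrt{\frac n\kappa}\Big)^k\Delta_0+C\,\Gamma,
\]
where
\[
\Gamma=A_nL\beta^2+\frac{d\delta^2}{\mu\beta^2}+\sqrt{\frac\kappa n}\Big(L\rho^2+\frac{d\delta^2}{L\rho^2}\Big).
\]
\end{theorem}

The first term is halved every $O(d\sqrt{n\kappa})$ queries. For $\delta>0$, the choice
\begin{equation}\label{eq:radii}
L\beta^2=\delta\sqrt{d\kappa/A_n},\qquad L\rho^2=\delta\sqrt d
\qquad\text{gives}\qquad
\Gamma\le4\delta\sqrt{d\kappa A_n}.
\end{equation}
In the corollaries, $0<\epsilon\le\Delta_0$ and query counts are expectations. Any upper bound on $\Delta_0$ can be used to fix the length of the run.

\begin{corollary}[Exact values]\label{cor:exact}
Let $\delta=0$, $n=1$ and $\rho=\beta$. After $O(d\sqrt\kappa\ln(2\Delta_0/\epsilon))$ queries, the expected gap is at most $\epsilon+O(\sqrt\kappa L\beta^2)$.
\end{corollary}

\begin{corollary}[Noisy values, single jitter]\label{cor:fast}
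Let $\delta>0$ and $n=1$, and choose the radii by~\eqref{eq:radii}. After $O(d\sqrt\kappa\ln(2\Delta_0/\epsilon))$ queries, the expected gap is at most $\epsilon+O(\sqrt d\,\kappa^{3/4}\delta)$.
\end{corollary}

\begin{corollary}[Noisy values, doubling batches]\label{cor:opt}
Suppose $0<\eta\coloneqq\sqrt{d\kappa}\,\delta/\epsilon\le c$. Restarting Algorithm~\ref{alg} with $n=1,2,4,\ldots$ and the radii~\eqref{eq:radii} gives a point with expected gap at most $\epsilon$ after
\[
O\Big(d\sqrt\kappa\,\ln\frac{2\Delta_0}{\epsilon}+d\,(\eta\kappa)^{2/3}\ln^{1/3}(2\kappa)\Big)
\]
queries.
\end{corollary}

The first two corollaries follow by substitution, and the third is proved in Appendix~\ref{app:cor}. We add three comments.
\begin{enumerate}
\item Corollary~\ref{cor:exact} has the assumptions, the rate and the $O(1)$ average number of queries per iteration of~\cite{ZT24}. Its floor is smaller than~\eqref{eq:oldfloor} by a factor of order $d\sqrt\kappa$.
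\item Corollary~\ref{cor:opt} raises the admissible noise from $\epsilon/(d\kappa)$ to $\epsilon/\sqrt{d\kappa}$. Theorem~\ref{thm:lower} below shows that this is the limit for $\kappa\le d$, up to a logarithmic factor.
\item The additive term in Corollary~\ref{cor:opt} is dominated by the first term once $\ln(\Delta_0/\epsilon)\ge\kappa^{1/6}\ln^{1/3}(2\kappa)$. We do not know whether it can be removed at lower accuracy.
\end{enumerate}

\subsection{Proof Outline}\label{sec:outline}

We derive Theorem~\ref{thm:main} from three lemmas, which are proved in the Appendix. With $b$ uniform in the unit ball and $\zeta$ a jitter, define
\[
f_\rho(x)=\E f(x+\rho b),\qquad\phi(x)=\E f_\rho(x+\zeta),\qquad\tilde\phi(x)=\E\tilde f(x+\rho b+\zeta).
\]
The functions $f_\rho$ and $\phi$ are convex and $L$-smooth, and
\begin{equation}\label{eq:approx}
0\le\phi-f\le\varsigma\coloneqq\tfrac L2(\beta^2+\rho^2).
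\end{equation}
Let $D(y,x)=\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}$. Averaging the co-coercivity inequality for $f_\rho$ gives
\begin{equation}\label{eq:coco}
\E_\zeta\|\nabla f_\rho(y+\zeta)-\nabla f_\rho(x+\zeta)\|^2\le2L\,D(y,x).
\end{equation}
For independent jitters $\zeta_1,\ldots,\zeta_m$, the \emph{sampling error} at $x$ is
\[
\xi_m(x)=\frac1m\sum_{i=1}^m\nabla f_\rho(x+\zeta_i)-\nabla\phi(x).
\]
We also use the constants
\[
a=\frac{\kappa\theta^2}{n}=\frac1{400},\quad
\lambda=\frac\mu{\theta^2}=\frac L{an},\quad
\nu=4L^2\rho^2+\frac{2d\delta^2}{\rho^2},\quad
\mathcal E=\frac{8a\nu}L+\frac{\theta d\delta^2}{\mu\beta^2}.
\]

Fix a stage and write $(w,z)=(w^k,z^k)$ and $(w^+,z^+)=(w^{k+1},z^{k+1})$. Until the last step of the proof, expectations are conditional on the earlier stages. We let $\E_j$ condition also on the draws that define $h$ and on the first $j$ inner iterations. The error $\xi_n$ is formed from the jitters that define $h$.

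\begin{lemma}\label{lem:est}
We have $\|\nabla\tilde\phi(x)-\nabla\phi(x)\|\le\sqrt d\,\delta/\beta$ for all $x$. The error $t=h-\nabla\tilde\phi(w)$ satisfies
\[
\E t=0,\qquad\E\|t-\xi_n(w)\|^2\le\nu/n.
\]
Moreover, $\E_jg_j=\nabla\tilde\phi(x_j)+t$ and $\E_j\|g_j-\E_jg_j\|^2\le4dL\,D(w,x_j)+8d\nu$.
\end{lemma}

The next lemma says that a stage acts like a proximal step. Put $x(v)=(1-\theta)w+\theta v$ and
\[
J(v)=\phi(x(v))+\theta\psi(v)+\frac\mu2\|v-z\|^2.
\]
Let $x^-$ be the point $x_j$ of the last inner iteration of the stage, and define
\[
\mathcal H=-\theta\,\E\ip t{z^+},\qquad\mathcal D=\E D(w,x^-),\qquad\mathcal Z=\mu\,\E\|z^+-z\|^2.
\]

\begin{lemma}\label{lem:stage}
For every $q\in\dom\psi$ determined by $(w,z)$, the expectations below are finite and
\begin{equation}\label{eq:stage}
\E\Big[J(z^+)-J(q)+D(x(q),x^-)+\mu\big(1+\tfrac\theta4\big)\|z^+-q\|^2\Big]
\le\frac\mu2\|z-q\|^2+\mathcal H+4a\mathcal D+\mathcal E.
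\end{equation}
\end{lemma}

The term $\mathcal H$ does not vanish, because $z^+$ depends on $t$. It is controlled by the following lemma.

\begin{lemma}\label{lem:key}
Fix $x\in\R^d$. Let $S$ be a square-integrable random vector, which may depend on $\zeta_1,\ldots,\zeta_n$ in any way. Then
\[
-\E\ip{\xi_n(x)}S\le\frac18\,\E\Big[D(x+S,x)+\frac\lambda2\|S\|^2\Big]+\mathcal R,
\qquad\mathcal R\coloneqq\frac{16L\beta^2\ln(2n)}n.
\]
\end{lemma}

Young's inequality and the variance bound $\E\|\xi_n\|^2\le L^2\beta^2/n$ give only a remainder of order $L\beta^2$. The gain of $n/\ln(2n)$ in Lemma~\ref{lem:key} is what turns $d\kappa$ into $\tilde O(d\kappa^{2/3})$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use~\eqref{eq:stage} twice, first to bound $\mathcal H$ and then to measure progress.

\emph{Step 1: comparison with the exact proximal point.}
Let $\bar v=\argmin J$ and $\bar x=x(\bar v)$. Both are determined by $(w,z)$. Note that $w^+=x(z^+)$ and $\mu\|z^+-\bar v\|^2=\lambda\|w^+-\bar x\|^2$. The optimality of $\bar v$ gives
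\[
J(z^+)-J(\bar v)\ge D(w^+,\bar x)+\frac\mu2\|z^+-\bar v\|^2.
\]
Also $\frac\mu2\|z-\bar v\|^2\le\mu\|z^+-\bar v\|^2+\mu\|z^+-z\|^2$. So~\eqref{eq:stage} with $q=\bar v$ yields
\begin{equation}\label{eq:X}
\mathcal X\coloneqq\E\Big[D(w^+,\bar x)+\frac\lambda2\|w^+-\bar x\|^2+D(\bar x,x^-)\Big]
\le\mathcal H+\mathcal Z+4a\mathcal D+\mathcal E.
\end{equation}

\emph{Step 2: the bound on $\mathcal H$.}
Since $\E t=0$, we have $\mathcal H=-\E\ip t{w^+-\bar x}$. Write $t=\xi_n(\bar x)+r$. By~\eqref{eq:coco}, every point $y$ satisfies
\[
\E_\zeta\|\nabla f_\rho(w+\zeta)-\nabla f_\rho(\bar x+\zeta)\|^2\le4L\big(D(w,y)+D(\bar x,y)\big).
\]
The left side does not depend on $y$, so we may average the right side over the law of $x^-$. The jitters are independent, hence $\E\|\xi_n(w)-\xi_n(\bar x)\|^2\le4L(\mathcal D+\mathcal X)/n$. With Lemma~\ref{lem:est} this gives
\[
\E\|r\|^2\le\frac{8L}n(\mathcal D+\mathcal X)+\frac{2\nu}n.
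\]
Put $S=w^+-\bar x$. We apply Lemma~\ref{lem:key} at $\bar x$, and we use $-\ip rS\le\frac\lambda{16}\|S\|^2+\frac4\lambda\|r\|^2$. The result is
\[
\mathcal H\le\Big(\frac18+\frac18+32a\Big)\mathcal X+32a\mathcal D+\frac{8a\nu}L+\mathcal R
\le\frac13\mathcal X+32a\mathcal D+\mathcal E+\mathcal R.
\]
Substituting~\eqref{eq:X} and solving for $\mathcal H$, we obtain
\begin{equation}\label{eq:H}
\mathcal H\le\tfrac12\mathcal Z+50a\mathcal D+2\mathcal E+\tfrac32\mathcal R.
\end{equation}

\emph{Step 3: contraction.}
Let $x^\circ$ minimize $\Phi=\phi+\psi$, and put $\Phi^\circ=\Phi(x^\circ)$. For any $y$, the function $\phi-D(\cdot,y)$ is affine and lies below $\phi$. Therefore
\begin{equation}\label{eq:tangent}
J(x^\circ)-D(x(x^\circ),y)\le(1-\theta)\big(\phi(w)-D(w,y)\big)+\theta\Phi^\circ+\frac\mu2\|z-x^\circ\|^2.
\end{equation}
By the convexity of $\psi$,
\[
J(z^+)\ge\Phi(w^+)-(1-\theta)\psi(w)+\frac\mu2\|z^+-z\|^2.
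\]
Define
\[
\Psi^k=\Phi(w^k)-\Phi^\circ+\mu\big(1+\tfrac\theta4\big)\|z^k-x^\circ\|^2.
\]
Inserting the last two inequalities, with $y=x^-$, into~\eqref{eq:stage} with $q=x^\circ$ gives
\[
\E\Psi^{k+1}\le(1-\theta)(\Phi(w)-\Phi^\circ)+\mu\|z-x^\circ\|^2
+\mathcal H-\tfrac12\mathcal Z-(1-\theta-4a)\mathcal D+\mathcal E.
\]
We have $\theta+54a<1$ and $(1+\theta/4)^{-1}\le1-\theta/5$. Hence~\eqref{eq:H} implies
\[
\E\Psi^{k+1}\le(1-\theta/5)\Psi^k+3\mathcal E+\tfrac32\mathcal R.
\]
By strong convexity and~\eqref{eq:approx}, $\Psi^0\le4(\Delta_0+\varsigma)$ and $F(w^k)-F^\star\le\Psi^k+\varsigma$. Taking total expectations and iterating, we get
\[
\E[F(w^k)-F^\star]\le4(1-\theta/5)^k\Delta_0+5\varsigma+\frac5\theta\Big(3\mathcal E+\frac32\mathcal R\Big).
\]
The last term equals
\[
\frac{15d\delta^2}{\mu\beta^2}+6\sqrt{\frac\kappa n}\,\frac\nu L+2400\,\frac{\sqrt\kappa\ln(2n)}{n^{3/2}}L\beta^2.
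\]
Since $n\le\kappa$, this quantity and $5\varsigma$ are both $O(\Gamma)$.
\end{proof}

\section{Limits on the Error Floor}

We compare the methods on two explicit instances. We report no numerical experiments.

\subsection{The Floor of ZO-L-Katyusha}\label{sec:example}

Let $f(x)=\frac L2(\|x\|^2-\ip{\mathbf 1}x^2/d)$ and $\psi(x)=\frac\mu2\|x\|^2$. The forward coordinate differences of $f$ at radius $\beta$ are the exact partial derivatives of $f(x)+\gamma\ip{\mathbf 1}x$, where $\gamma=L\beta(d-1)/(2d)$. With coordinate sampling (Option~I), ZO-L-Katyusha therefore solves this perturbed problem, whose minimizer is $-\gamma\mathbf 1/\mu$. The gap of $F$ at that point is
\[
\frac{d\gamma^2}{2\mu}=\frac{(d-1)^2}{8d}\,\kappa L\beta^2.
\]
So~\eqref{eq:oldfloor} cannot be lowered by a sharper analysis of that method.

\subsection{A Note on the Largest Admissible Noise}

The next bound applies to every algorithm. Its proof hides a direction behind a radial function, as in~\cite{SV15,RL16}; see also~\cite{PLG23}. We give the proof in Appendix~\ref{app:lower} because we need a globally smooth instance and unrestricted queries.

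\begin{theorem}\label{thm:lower}
Let $\delta>0$ and $\ell=2\ln(4N+4)$, and suppose $\kappa'\coloneqq\min\{\kappa,d/\ell\}\ge24$. For every randomized algorithm that makes at most $N$ queries, there is an instance of~\eqref{eq:problem} with $\psi=\frac\mu2\|\cdot\|^2$ on which its output $\hat x$ satisfies
\[
F(\hat x)-F^\star\ge\frac\delta{144}\sqrt{\frac{d\kappa'}\ell}
\]
with probability at least $1/2$.
\end{theorem}

For $N$ polynomial in $d$ and $\kappa\le d$, the right side is $\Omega(\sqrt{d\kappa}\,\delta/\ln d)$. For $\kappa\gg d$ our noise tolerance is not optimal, since annealing~\cite{BLNR15} tolerates $\epsilon/d$.

\section{Conclusion}

ZO-J-Katyusha keeps the accelerated rate of ZO-L-Katyusha and removes the dimension from its smoothing floor. For $\kappa\le d$, it reaches the largest admissible noise level, up to a logarithm, at an additive cost of $\tilde O(d\kappa^{2/3})$ queries. Three questions remain open: i) whether this cost can be reduced to $\tilde O(d\sqrt\kappa)$; ii) whether the level $\epsilon/d$ can be reached at a comparable cost when $\kappa>d$; iii) whether the bounds extend to errors that adapt to past queries.

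\appendix
\section{Technical Proofs}

We write $\sigma=\beta/\sqrt d$, so that a jitter has the law $\gamma_\sigma=\mathcal N(0,\sigma^2I_d)$. We use three standard facts, in which $u\sim\mathcal U(\mathbb S_d)$ and $b$ is uniform in the unit ball.
\begin{enumerate}
\item[(F1)] For a $C^1$ function $g$, $\frac d\rho\E[g(x+\rho u)u]=\nabla_x\E g(x+\rho b)$~\cite{FKM05}.
\item[(F2)] For a $C^1$ function $\chi$, $\operatorname{Var}\chi(u)\le\frac1{d-1}\E\|\nabla\chi(u)\|^2$. This is the Poincar\'e inequality on the sphere.
\item[(F3)] Every probability measure $\pi$ satisfies $W_2^2(\pi,\gamma_\sigma)\le2\sigma^2\,\mathrm{KL}(\pi\|\gamma_\sigma)$~\cite{T96}.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:est}}

The function $\tilde\phi-\phi$ is the convolution of $\gamma_\sigma$ with a function $e$ bounded by $\delta$. Its derivative at $x$ along a unit vector $s$ is $\sigma^{-2}\E[e(x+\zeta)\ip\zeta s]$, which is at most $\delta/\sigma$. This proves the first claim.

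Apply (F1) to the smooth function $\tilde f*\gamma_\sigma$ and use the symmetry of $u$. This gives
\begin{equation}\label{eq:unbiased}
\E\big[d\,\hat\partial_u(x+\zeta)\,u\big]=\nabla\tilde\phi(x).
\end{equation}
Here we use that $\tilde f$ is a fixed function. Each vector of a Haar basis is uniform on the sphere, so~\eqref{eq:unbiased} gives both $\E t=0$ and $\E_jg_j=\nabla\tilde\phi(x_j)+t$.

Next we bound $\varepsilon_u(x)\coloneqq\hat\partial_u(x)-\ip{\nabla f_\rho(x)}u$, using concentration on the sphere as in~\cite{S17}. The function
\[
\chi(u)=\frac{f(x+\rho u)-f(x-\rho u)}{2\rho}-\ip{\nabla f(x)}u
\]
is odd, and $\|\nabla\chi\|\le L\rho$ on the sphere. So $\E\chi^2\le L^2\rho^2/(d-1)$ by (F2). By (F1), the orthogonal projection of $\chi$ onto linear functions is $\ip{\nabla f_\rho(x)-\nabla f(x)}u$. Subtracting it does not increase the second moment, and the remainder differs from $\varepsilon_u(x)$ by at most $\delta/\rho$. Hence, for every $x$,
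\begin{equation}\label{eq:eps}
\E_u\,\varepsilon_u(x)^2\le\frac{2L^2\rho^2}{d-1}+\frac{2\delta^2}{\rho^2}\le\frac\nu d.
\end{equation}

The $i$-th summand of $h$ is $\nabla f_\rho(w+\zeta_i)+r_i$, where $r_i=\sum_l\varepsilon_{u_{il}}(w+\zeta_i)u_{il}$. Orthonormality and~\eqref{eq:eps} give $\E\|r_i\|^2\le\nu$. The $r_i$ are independent and $t-\xi_n(w)=\frac1n\sum_i(r_i-\E r_i)$, so $\E\|t-\xi_n(w)\|^2\le\nu/n$.

Finally, by~\eqref{eq:eps} and~\eqref{eq:coco},
\begin{align*}
\E_j\|g_j-\E_jg_j\|^2&\le d^2\,\E_j\big(\hat\partial_u(x_j+\zeta)-\hat\partial_u(w+\zeta)\big)^2\\
&\le2d\,\E_\zeta\|\nabla f_\rho(x_j+\zeta)-\nabla f_\rho(w+\zeta)\|^2+8d\nu
\le4dL\,D(w,x_j)+8d\nu.
\end{align*}

\subsection{Proof of Lemma~\ref{lem:stage}}

Extend the inner recursion to all $j\ge0$. Then $z^+=v_\tau$ and $x^-=x_{\tau-1}$, where $\tau$ is independent of this sequence and $\mathbb P(\tau=j+1)=p_j\coloneqq\frac1K(1-\frac1K)^j$. By Lemma~\ref{lem:est},
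\[
g_j=\nabla\phi(x_j)+t+b_j+\omega_j,\qquad\|b_j\|^2\le\frac{d\delta^2}{\beta^2},\qquad\E_j\omega_j=0.
\]
Put $\hat\psi=\theta\psi+\frac\mu2\|\cdot-z\|^2$. The point $v_{j+1}$ minimizes $\theta\ip{g_j}v+\hat\psi(v)+\frac{\mu K}2\|v-v_j\|^2$, which is $\mu(K+1+\theta)$-strongly convex. Thus
\begin{align*}
&\theta\ip{g_j}{v_{j+1}-q}+\hat\psi(v_{j+1})-\hat\psi(q)+\frac{\mu(K+1+\theta)}2\|v_{j+1}-q\|^2\\
&\qquad\le\frac{\mu K}2\big(\|v_j-q\|^2-\|v_{j+1}-v_j\|^2\big).
\end{align*}
Smoothness of $\phi$ and $L\theta^2\le\mu K/2$ give
\[
\phi(x_{j+1})-\phi(x(q))+D(x(q),x_j)\le\theta\ip{\nabla\phi(x_j)}{v_{j+1}-q}+\frac{\mu K}4\|v_{j+1}-v_j\|^2.
\]
We add these two inequalities and use
\begin{align*}
-\theta\ip{b_j}{v_{j+1}-q}&\le\frac{\theta\mu}4\|v_{j+1}-q\|^2+\frac{\theta d\delta^2}{\mu\beta^2},\\
-\theta\ip{\omega_j}{v_{j+1}-q}&\le-\theta\ip{\omega_j}{v_j-q}+\frac{\mu K}4\|v_{j+1}-v_j\|^2+\frac{\theta^2}{\mu K}\|\omega_j\|^2.
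\end{align*}
Since $\theta^2/(\mu K)=a/(dL)$, taking expectations and applying Lemma~\ref{lem:est} yields
\begin{equation}\label{eq:onestep}
\begin{aligned}
&\E\Big[J(v_{j+1})-J(q)+D(x(q),x_j)+\theta\ip t{v_{j+1}-q}+\frac{\mu(K+1+\theta/2)}2\|v_{j+1}-q\|^2\Big]\\
&\qquad\le\frac{\mu K}2\E\|v_j-q\|^2+4a\,\E D(w,x_j)+\mathcal E.
\end{aligned}
\end{equation}

We check that these inequalities can be summed. Take $q=x^\circ$, and use~\eqref{eq:tangent} with $y=x_j$, the bounds $4a\le1-\theta$ and $J\ge\min J$, and Young's inequality on the term with $t$. This gives
\[
\E\|v_{j+1}-x^\circ\|^2\le\E\|v_j-x^\circ\|^2+M
\]
for a finite $M$ that does not depend on $j$. Hence, for any $q$, every expectation in~\eqref{eq:onestep} is $O(j+1)$ in absolute value.

Now multiply~\eqref{eq:onestep} by $p_j$ and sum over $j\ge0$. Because $v_0=z$ and $p_{j+1}=(1-\frac1K)p_j$,
\[
K\sum_{j\ge0}p_j\,\E\|v_j-q\|^2=\|z-q\|^2+(K-1)\,\E\|z^+-q\|^2.
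\]
Together with $\E\ip tq=0$, this gives~\eqref{eq:stage}.

\subsection{Proof of Lemma~\ref{lem:key}}

Fix $x$, write $\xi_m=\xi_m(x)$, and let $Q(s)=D(x+s,x)+\frac\lambda2\|s\|^2$. By the Fenchel--Young inequality, it suffices to prove
\begin{equation}\label{eq:goal}
\E Q^*(-8\xi_n)\le\frac{128L\beta^2\ln(2n)}n.
\end{equation}
We first bound $Q^*$ at $+\xi_m$. The function $Q^*$ can be far from even, so we then use a central limit theorem to change the sign and the scale.

\begin{lemma}\label{lem:plus}
For every $m\ge1$, $\displaystyle\E Q^*(\xi_m)\le\frac{L\beta^2}{2m}\ln\Big(1+\frac L\lambda\Big)$.
\end{lemma}

\begin{proof}
Fix $s$ and put $T=L\sigma^2$. For any $\zeta$ and $\zeta'$, convexity and smoothness at $x+\zeta'$ give
\begin{align*}
f_\rho(x+s+\zeta)&\ge f_\rho(x+\zeta')+\ip{\nabla f_\rho(x+\zeta')}{s+\zeta-\zeta'},\\
f_\rho(x+\zeta)&\le f_\rho(x+\zeta')+\ip{\nabla f_\rho(x+\zeta')}{\zeta-\zeta'}+\tfrac L2\|\zeta-\zeta'\|^2.
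\end{align*}
Subtracting, we find
\[
U(\zeta')\coloneqq\ip{\nabla f_\rho(x+\zeta')}s\le f_\rho(x+s+\zeta)-f_\rho(x+\zeta)+\tfrac L2\|\zeta-\zeta'\|^2.
\]
We turn this into an exponential moment bound by the duality argument of~\cite{BG99}. Let $\pi$ have density proportional to $e^{U/T}$ with respect to $\gamma_\sigma$. It exists because $U$ is Lipschitz. Integrate the last inequality over an optimal coupling of $\zeta'\sim\pi$ and $\zeta\sim\gamma_\sigma$, and apply (F3):
\[
T\ln\E_{\gamma_\sigma}e^{U/T}=\E_\pi U-T\,\mathrm{KL}(\pi\|\gamma_\sigma)\le\phi(x+s)-\phi(x).
\]
Subtracting $\ip{\nabla\phi(x)}s$ and using the independence of the jitters, we get
\[
\E\exp\Big(\frac mT\big(\ip{\xi_m}s-D(x+s,x)\big)\Big)\le1\qquad\text{for every }s.
\]
By Tonelli's theorem,
\[
\E\int_{\R^d}\exp\Big(\frac mT\big(\ip{\xi_m}s-Q(s)\big)\Big)ds\le\Big(\frac{2\pi T}{m\lambda}\Big)^{d/2}.
\]
On the other hand, $Q$ is $(L+\lambda)$-smooth. If $s^*$ maximizes $\ip{\xi_m}s-Q(s)$, then
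\[
\ip{\xi_m}s-Q(s)\ge Q^*(\xi_m)-\frac{L+\lambda}2\|s-s^*\|^2.
\]
So the integral is at least $e^{mQ^*(\xi_m)/T}\big(\frac{2\pi T}{m(L+\lambda)}\big)^{d/2}$. It follows that $\E e^{mQ^*(\xi_m)/T}\le(1+L/\lambda)^{d/2}$. Jensen's inequality and $Td=L\beta^2$ finish the proof.
\end{proof}

The next lemma is an application of the martingale embedding method of Eldan, Mikulincer and Zhai~\cite{EMZ20}. We include the argument.

\begin{lemma}\label{lem:clt}
We have $\E\|\xi_1\|^2\le L^2\beta^2$. If $G$ is a centered Gaussian vector with the covariance of $\xi_1$, then $W_2(\sqrt m\,\xi_m,G)\le L\beta/\sqrt m$ for every $m\ge1$.
\end{lemma}

\begin{proof}
Write $\zeta_i=\sigma B^i_1$ for independent standard Brownian motions $B^i$. It\^o's formula for the martingale $\E[\nabla f_\rho(x+\sigma B^i_1)\mid B^i_r]$ gives
\[
\nabla f_\rho(x+\zeta_i)-\nabla\phi(x)=\int_0^1H^i_r\,dB^i_r,\qquad
H^i_r=\sigma\nabla^2\big(f_\rho*\gamma_{\sigma\sqrt{1-r}}\big)(x+\sigma B^i_r).
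\]
The matrices $H^i_r$ are symmetric, with $0\preceq H^i_r\preceq L\sigma I_d$. The It\^o isometry gives the first claim.

Let $V_r=\frac1m\sum_i(H^i_r)^2$ and $\bar V_r=\E V_r$. The martingale $m^{-1/2}\sum_i\int H^i_r\,dB^i_r$ has quadratic variation $V_r\,dr$. On a possibly enlarged space, there is therefore a standard Brownian motion $B$ with $\sqrt m\,\xi_m=\int_0^1V_r^{1/2}dB_r$. The vector $\int_0^1\bar V_r^{1/2}dB_r$ has the law of $G$. Hence
\[
W_2^2(\sqrt m\,\xi_m,G)\le\int_0^1\E\big\|V_r^{1/2}-\bar V_r^{1/2}\big\|_F^2\,dr.
\]
Fix $r$ and drop it from the notation. Let $(\alpha_i,y_i)$ and $(\bar\alpha_l,\bar y_l)$ be orthonormal eigensystems of $V$ and $\bar V$. Almost surely $\ker\bar V\subseteq\ker V$, so the terms with $\bar\alpha_l=0$ vanish in the first sum below:
\[
\|V^{1/2}-\bar V^{1/2}\|_F^2=\sum_{i,l}\big(\sqrt{\alpha_i}-\sqrt{\bar\alpha_l}\big)^2\ip{y_i}{\bar y_l}^2
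\le\sum_{i,\,l:\,\bar\alpha_l>0}\frac{(\alpha_i-\bar\alpha_l)^2}{\bar\alpha_l}\ip{y_i}{\bar y_l}^2.
\]
The right side equals $\tr[(V-\bar V)^2\bar V^\dagger]$. By independence,
\[
\E(V-\bar V)^2\preceq\frac1m\E(H^1)^4\preceq\frac{L^2\sigma^2}m\bar V.
\]
So the integrand is at most $L^2\sigma^2d/m=L^2\beta^2/m$.
\end{proof}

We now prove~\eqref{eq:goal}. Recall that $L/\lambda=n/400$. The function $Q^*$ is convex and $1/\lambda$-smooth, and $0\le Q^*(g)\le\|g\|^2/(2\lambda)$. If $n<64$, then
\[
\E Q^*(-8\xi_n)\le\frac{32L^2\beta^2}{n\lambda}=0.08\,L\beta^2,
\]
which implies~\eqref{eq:goal}.

Let $n\ge64$, and put $m=\lfloor n/64\rfloor\ge n/128$ and $\varrho=8\sqrt{m/n}\le1$. Since $G$ and $-G$ have the same law, Lemma~\ref{lem:clt} gives $W_2(-\sqrt n\,\xi_n,\sqrt m\,\xi_m)\le2L\beta/\sqrt m$. So there is a coupling in which
\[
-8\xi_n=\varrho\,\xi_m'+e,\qquad\E\|e\|^2\le\frac{256L^2\beta^2}{nm},
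\]
where $\xi_m'$ has the law of $\xi_m$. Smoothness and nonnegativity imply $\frac\lambda2\|\nabla Q^*\|^2\le Q^*$, and hence
\[
Q^*(g+e)\le2Q^*(g)+\|e\|^2/\lambda.
\]
Convexity and $Q^*(0)=0$ imply $Q^*(\varrho g)\le Q^*(g)$. With Lemma~\ref{lem:plus}, we conclude that
\[
\E Q^*(-8\xi_n)\le\frac{L\beta^2}m\Big(\ln\Big(1+\frac n{400}\Big)+\frac{256}{400}\Big)\le\frac{128L\beta^2\ln(2n)}n.
\]

\subsection{Proof of Corollary~\ref{cor:opt}}\label{app:cor}

Let $C$ be the constant of Theorem~\ref{thm:main}, and take $c=1/(32C)$. By~\eqref{eq:radii}, the floor for batch size $n$ is at most $e(n)\coloneqq4C\eta\epsilon\sqrt{A_n}$. Note that $e(n)\le2e(2n)$.

Let $n_*$ be the least power of two with $e(n_*)\le\epsilon/4$. The power of two in $(\kappa/2,\kappa]$ has $A_n\le2$, so $n_*\le\kappa$. If $n_*>1$, then $A_{n_*/2}>(16C\eta)^{-2}\ge4$. By the definition of $A_n$, this gives
\[
n_*=O\big((\eta^4\kappa)^{1/3}\ln^{2/3}(2\kappa)\big).
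\]

First run Algorithm~\ref{alg} with $n=1$ for $O(\sqrt\kappa\ln(2\Delta_0/\epsilon))$ stages, so that the expected gap is at most $\epsilon/2+e(1)$. Then, for $n=2,4,\ldots,n_*$, restart from the last reference point and run $\lceil20/\theta\rceil$ stages. Since $4\exp(-4)<1/13$, Theorem~\ref{thm:main} shows that this run maps an expected gap $g$ to at most $g/13+e(n)$. By induction, the expected gap after the run with batch size $n$ is at most $\epsilon/2+2e(n)$. For $n=n_*$ this is at most $\epsilon$.

The run with batch size $n\ge2$ makes $O(d\sqrt{n\kappa})$ queries on average. These costs sum to $O(d\sqrt{n_*\kappa})=O\big(d(\eta\kappa)^{2/3}\ln^{1/3}(2\kappa)\big)$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $L'=\kappa'\mu\le L$ and $\alpha=\sqrt{\ell/d}\le1/\sqrt{\kappa'}$. Choose $R$ so that $E\coloneqq\mu R^2$ equals $\delta\sqrt{\kappa'}/(36\alpha)$, and let $r_0=R/\sqrt{\kappa'}$. Then $E=L'r_0^2$ and $\alpha R\le r_0$. For a unit vector $e$, define
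\[
f_e(x)=\min_{s\in[0,1]}\Big\{\frac{L'\|x-sRe\|^2}{2(2-s)}-sE\Big\}.
\]
The expression in braces is jointly convex in $(x,s)$, so $f_e$ is convex. The function $f_e-\frac{L'}2\|\cdot\|^2$ is a minimum of concave functions, so $f_e$ is $L'$-smooth.

In terms of $r=\|x\|$ and $y=\ip ex$, the expression in braces is
\[
\varphi(s;y,r)=\frac{L'r^2}4+s\Big(\frac{L'(r^2/2-2Ry+sR^2)}{2(2-s)}-E\Big).
\]
Suppose $|y|\le\alpha r$ and that $s>0$ is a minimizer. Then $\varphi(s;y,r)\le\varphi(0;y,r)$, which gives $r^2/2-2Ry+sR^2\le4r_0^2$. Since $Ry\le r_0r$, we get $sR^2+\frac12(r-2r_0)^2\le6r_0^2$. Hence $s\le6/\kappa'$ and $r\le6r_0$. For such $s$ and $r$, and any $|y'|\le\alpha r$,
\[
|\varphi(s;y',r)-\varphi(s;0,r)|\le L'sR\alpha r\le36E\alpha/\sqrt{\kappa'}=\delta.
\]
For $s=0$ the difference is zero. We apply this to the minimizers for $y=\ip ex$ and for $y=0$. It shows that on the cone $\mathcal C_e=\{x:|\ip ex|\le\alpha\|x\|\}$, the function $f_e$ is within $\delta$ of
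\[
f_0(x)\coloneqq\min_{s\in[0,1]}\varphi(s;0,\|x\|),
\]
which does not depend on $e$. Let $\tilde f$ equal $f_0$ on $\mathcal C_e$ and $f_e$ elsewhere.

On $\mathcal C_e$ we have $F\ge f_e\ge-6E/\kappa'\ge-E/4$, whereas $F^\star\le F(Re)\le-E/2$. So every point of $\mathcal C_e$ has gap at least $E/4=\frac\delta{144}\sqrt{d\kappa'/\ell}$.

Draw $e\sim\mathcal U(\mathbb S_d)$, and run the algorithm with the oracle $f_0$. Its queries and output are at most $N+1$ points independent of $e$. By the spherical cap bound, each lies outside $\mathcal C_e$ with probability at most $2\exp(-d\alpha^2/2)=1/(2N+2)$. With probability at least $1/2$ they all lie in $\mathcal C_e$, and the run then coincides with the run on $\tilde f$. Averaging over $e$ gives a fixed instance with the stated property.

\end{document}
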